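# Triangle-aware Spectral Sparsifiers: A Short Proof by Cauchy–Schwarz

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sotiropoulos and Tsourakakis (KDD 2021) showed that a connected, unweighted, triangle-dense graph can be spectrally sparsified by sampling edges with replacement, using probabilities computed from degrees and triangle counts. How much machinery does this theorem need? Their proof bounds effective resistances and then quotes a matrix Chernoff bound, which rests on the Golden–Thompson inequality.

We give a short, self-contained proof. We expand a matrix exponential into products of samples, and bound the expectation of each product by averaging out each sample immediately after its last use. The Cauchy–Schwarz inequality controls this step, and what remains is the scalar Chernoff calculation. The proof covers both of their sampling schemes, with no loss in the number of samples or in the failure probability.

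## 1 INTRODUCTION

Spectral sparsification replaces a graph by a reweighted subgraph with nearly the same Laplacian quadratic form. Spielman and Srivastava [15] achieve this by sampling edges according to their effective resistances, which depend on the whole graph. Le [9], and Sotiropoulos and Tsourakakis [14], showed that local counts can be used instead when triangles are plentiful.

The proofs in [9, 14] delegate their hardest step to a concentration theorem for random matrices. The difficulty inside that theorem is that the samples do not commute, so the exponential of their sum does not factor. The usual remedy is a trace inequality. Here we observe that the termwise estimate behind the scalar Chernoff bound holds for matrices as well, whatever the order of the factors.

• We prove the main theorem of [14], Theorem 3.3 both there and here. For a connected unweighted graph with $n$ nodes and minimum degree $c$, and for $\epsilon,\delta\in(0,1)$, any number $m'\ge \frac{6Z}{c\epsilon^2}\log\frac{2n}{\delta}$ of independent samples gives a $(1+\epsilon)$-spectral sparsifier with probability at least $1-\delta$. Here $Z$ normalizes the sampling distribution (2).

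• The same proof gives their second theorem: on connected triangle-dense graphs, $O(n\log n/\epsilon^2)$ samples from the distribution (7) suffice with high probability (Theorem 3.5).

These guarantees also follow from known matrix Chernoff bounds [17], so our contribution is the proof. Noncommutativity is handled entirely in Lemma 3.4, which follows the mean square length of one vector. Table 1 shows the sense in which this is simpler than the other routes we know.

| Route | What the concentration step needs |
|---|---|
| Ahlswede–Winter [1, 20], used in [9, 14] | Golden–Thompson, proved from the Lie–Trotter formula and a trace inequality for matrix powers |
| Tropp [17, 19] | Lieb's concavity theorem, operator monotonicity of the logarithm |
| Exchangeable pairs [10] | A Stein pair and its conditional variance, the mean value trace inequality, a differential inequality |
| Elementary moment method [18] | Symmetrization, a GM–AM trace inequality, a matrix Khintchine inequality, a further step from expectation to tails |
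| Fock spaces [2] | An equivalent operator model, bounds on its creation and annihilation parts |
| This paper | Cauchy–Schwarz for random vectors, the multinomial theorem |

**Table 1: Ingredients beyond basic linear algebra and Markov's inequality.**

All graphs $G(V,E)$ to be sparsified are simple, unweighted and connected, with $n\ge2$ nodes. Logarithms are natural. Table 2 lists the remaining notation.

| Symbol | Meaning |
|---|---|
| $t_e$ | Number of triangles containing the edge $e$ |
| $d_e$ | $\min(\deg(u),\deg(v))$ for $e=(u,v)$ |
| $L_e$ | Laplacian of $e=(u,v)$, so $x^TL_ex=(x_u-x_v)^2$ |
| $L_G$ | Graph Laplacian $\sum_e L_e$ (a weighted sum if the graph is weighted) |
| $\lvert x\rvert$, $\lVert A\rVert$ | Euclidean norm, operator norm |
| $A\preceq B$ | $B-A$ is positive semidefinite |

**Table 2: Notation.**

## 2 RELATED WORK

**Spectral sparsifiers.** Following Spielman and Teng [16], a weighted graph $H$ on $V$ is a $(1+\epsilon)$-spectral sparsifier of $G$ if

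$$(1-\epsilon)\,x^TL_Gx\le x^TL_Hx\le(1+\epsilon)\,x^TL_Gx\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$

The sampling algorithm below and the normalization of $L_G$ to the identity come from Spielman and Srivastava [15], whose analysis goes back to an inequality of Rudelson [13]. It is well known that upper bounds on the effective resistances suffice for sampling; see [8].

**Triangle-aware sampling.** The resistance bound $2/(2+t_e)$ appears in Le [9] and in [14, Lemma 3.2]. Our Lemma 3.2 is the same bound, stated and proved for quadratic forms. The distribution (2) is from [14]. The distribution (7) is analyzed in both papers, and our estimate of its normalizing constant follows theirs.

**Matrix concentration.** Applying Markov's inequality to the trace of a matrix exponential is the idea of Ahlswede and Winter [1], and we keep that step. Oliveira [11] and Tropp [17] sharpened their method. Mackey et al. [10] and Tropp [18] gave proofs that avoid both Golden–Thompson and Lieb's theorem. These later works prove more than we do, since they obtain the variance parameter $\|\sum_i\mathbb E Y_i^2\|$ for centered summands $Y_i$ with different distributions. Sampling with replacement produces identically distributed summands, so that refinement is not needed here.

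**Products of random matrices.** The closest precedents for our argument bound a moment expansion term by term. Haagerup and Thorbjørnsen [6] and Buchholz [5] do so for the pairings that arise from Gaussian sums, the latter by iterating Cauchy–Schwarz; see Pisier [12, Theorem 4.4]. Brailovskaya and van Handel [4] use a trace inequality in which an index may occur more than twice. Boedihardjo [3] compares uncentered moments of positive semidefinite sums with scalar moments, using the Araki–Lieb–Thirring inequality.

Recently, Bandeira et al. [2] and Heidary [7] have studied random matrices through deterministic operators on Fock spaces and tensor products. The first and last occurrences of an index in our Lemma 3.4 play the roles of creation and annihilation in such models. The lemma is an operator-norm relative of all these estimates, and we claim no priority for the principle behind it. In this form it takes a few lines to prove, needs no auxiliary space, and gives both tails at once.

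**Theoretical preliminaries.** We use no matrix concentration theorem. We need only the following consequences of the spectral theorem for a real symmetric $N\times N$ matrix $A$. First, $\operatorname{tr}A\le N\|A\|$. Second, $0\preceq A\preceq I$ implies $A^2\preceq A$. Third, $\exp(\|A\|)\le\operatorname{tr}\exp(A)+\operatorname{tr}\exp(-A)$, where $\exp(A)=\sum_{k\ge0}A^k/k!$.

## 3 PROPOSED METHOD

**Triangle-dense graphs.** We use the definition of [14] with its constant made explicit. It is needed only in Theorem 3.5.

**Definition 3.1.** For $\gamma>0$, the graph $G$ is *$\gamma$-triangle-dense* if $t_e\ge\gamma d_e$ for every edge $e$.

In any graph, an edge that lies in many triangles carries a small share of the quadratic form.

**Lemma 3.2.** *Every edge $e$ satisfies $L_e\preceq\frac{2}{2+t_e}L_G$.*

*Proof.* Let $e=(u,v)$. Each common neighbor $w$ of $u$ and $v$ gives
$$(x_u-x_w)^2+(x_w-x_v)^2\ge\tfrac12(x_u-x_v)^2.$$
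These $t_e$ paths and $e$ itself are edge-disjoint, so $x^TL_Gx\ge(1+t_e/2)(x_u-x_v)^2$. □

**The first sampling scheme.** The main scheme of [14] runs Algorithm 1 with

$$p_e=\frac1Z\cdot\frac{d_e}{2+t_e},\qquad Z=\sum_{e\in E}\frac{d_e}{2+t_e}.\tag{2}$$

> **Algorithm 1** Edge sampling [14, 15]
>
> **Input:** Graph $G$, distribution $(p_e)_{e\in E}$, number of samples $m'$.
>
> 1. Draw edges $f_1,\dots,f_{m'}$ independently from $(p_e)$.
> 2. Give each edge $e$ weight $1/(m'p_e)$ for every time it was drawn.
>
> **Output:** The resulting graph $\tilde G$, whose Laplacian is $L_{\tilde G}=\frac1{m'}\sum_i L_{f_i}/p_{f_i}$.

**Theorem 3.3.** *Let $G$ be a connected graph of minimum degree $c$, and let $\epsilon,\delta\in(0,1)$. With the distribution (2), the output $\tilde G$ of Algorithm 1 fails to be a $(1+\epsilon)$-spectral sparsifier of $G$ with probability at most*
$$2(n-1)\exp\Big(-\frac{\epsilon^2c\,m'}{6Z}\Big).$$
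*In particular, it succeeds with probability at least $1-\delta$ whenever $m'\ge\frac{6Z}{c\epsilon^2}\log\frac{2n}\delta$.*

Taking $\delta$ to be any fixed negative power of $n$ gives the statement in [14], with $m'=\Theta\big(\frac{Z\log n}{c\epsilon^2}\big)$. That statement also assumes triangle density, which neither their proof nor ours uses.

The following lemma takes the place of the matrix Chernoff bound.

**Lemma 3.4.** *Let $\rho>0$, and let $Y_1,\dots,Y_{m'}$ be independent random real symmetric matrices of the same size, each taking finitely many values, with*
$$\mathbb EY_i=0,\qquad\|Y_i\|\le1,\qquad\mathbb EY_i^2\preceq\rho I.$$
*Let $W=Y_{i_k}\cdots Y_{i_1}$ be a product with $r$ distinct indices. If some index occurs exactly once, then $\mathbb EW=0$. Otherwise $\|\mathbb EW\|\le\rho^{\,r}$.*

*Proof.* Write $\mathbb E_i$ for the average over $Y_i$ with the other matrices held fixed. If $i$ occurs exactly once, then $\mathbb E_iW=0$. So assume that every index in $W$ occurs at least twice.

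For a random vector $z$, put $\|z\|_{L^2}=(\mathbb E|z|^2)^{1/2}$. Since $|Y_iz|^2=z^TY_i^2z$,

$$\|Y_iz\|_{L^2}\le\sqrt\rho\,\|z\|_{L^2}\qquad\text{whenever $z$ is independent of }Y_i.\tag{3}$$

Fix a unit vector $z_0$ and apply the factors one at a time, averaging out each matrix right after its last use. That is, for $s=1,\dots,k$ and $i=i_s$, set

$$z_s=\begin{cases}\mathbb E_i[Y_iz_{s-1}]&\text{if $i$ does not occur among }i_{s+1},\dots,i_k,\\ Y_iz_{s-1}&\text{otherwise.}\end{cases}$$

For example, $W=Y_2Y_1Y_2Y_1$ gives $z_4=\mathbb E_2\big[Y_2\,\mathbb E_1[Y_1Y_2Y_1z_0]\big]$. No factor applied after $\mathbb E_i$ involves $Y_i$, so every average can be moved to the outside. Hence $z_k=(\mathbb EW)z_0$. There are three kinds of step.

* *First occurrence of $i$.* Here $z_{s-1}$ is independent of $Y_i$, so (3) gives $\|z_s\|_{L^2}\le\sqrt\rho\,\|z_{s-1}\|_{L^2}$.

* *Intermediate occurrence.* Since $\|Y_i\|\le1$, we have $\|z_s\|_{L^2}\le\|z_{s-1}\|_{L^2}$.

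* *Last occurrence.* Now $z_s$ is a function of the matrices other than $Y_i$. By the symmetry of $Y_i$, Cauchy–Schwarz and (3),
$$\|z_s\|_{L^2}^2=\mathbb E\langle z_s,Y_iz_{s-1}\rangle=\mathbb E\langle Y_iz_s,z_{s-1}\rangle\le\sqrt\rho\,\|z_s\|_{L^2}\|z_{s-1}\|_{L^2}.$$
So again $\|z_s\|_{L^2}\le\sqrt\rho\,\|z_{s-1}\|_{L^2}$.

Each of the $r$ indices contributes two factors $\sqrt\rho$. Therefore $|(\mathbb EW)z_0|\le\rho^{\,r}$. □

*Proof of Theorem 3.3.* Put $\rho=c/(2Z)$. Since $d_e\ge c$,

$$p_e\ge\frac{2\rho}{2+t_e}\qquad\text{for every edge }e.\tag{4}$$

We use nothing else about the distribution.

*Normalize.* As $G$ is connected, $x^TL_Gy$ is an inner product on the space orthogonal to the all-ones vector $\mathbf 1$. Let the $n-1$ columns of $B$ be an orthonormal basis for this inner product, so that $B^TL_GB=I$. Define
$$X_i=\frac{\rho}{p_{f_i}}B^TL_{f_i}B,\qquad Y_i=X_i-\rho I.$$
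Then $\mathbb EX_i=\rho I$, and Lemma 3.2 with (4) gives $0\preceq X_i\preceq I$. It follows that $\rho\le1$, that $\|Y_i\|\le1$, and that $\mathbb EY_i^2=\mathbb EX_i^2-\rho^2I\preceq\rho I$. So Lemma 3.4 applies to the $Y_i$.

With $\mu=m'\rho$, their sum is
$$S=\sum_iY_i=\mu\,B^T(L_{\tilde G}-L_G)B.$$
Every vector is of the form $By$ plus a multiple of $\mathbf 1$, and both Laplacians annihilate $\mathbf 1$. Hence $\tilde G$ satisfies (1) exactly when $\|S\|\le\epsilon\mu$.

*Expand.* Put $a_0=1$, $a_1=0$, and $a_j=\rho$ for $j\ge2$. When $j_1+\dots+j_{m'}=k$, the expansion of $S^k$ has $k!/(j_1!\cdots j_{m'}!)$ products in which each $Y_i$ occurs $j_i$ times. By Lemma 3.4, the expectation of each has norm at most $a_{j_1}\cdots a_{j_{m'}}$. Thus, for $0<\theta\le1$,

$$\big\|\mathbb E\exp(\pm\theta S)\big\|\le\sum_{j_1,\dots,j_{m'}\ge0}\ \prod_{i=1}^{m'}\frac{a_{j_i}\theta^{j_i}}{j_i!}=\Big(1+\rho\sum_{j\ge2}\frac{\theta^j}{j!}\Big)^{m'}\le\exp\big(\tfrac34\mu\theta^2\big),\tag{5}$$

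where the last step uses $\sum_{j\ge2}1/j!<3/4$.

*Apply Markov's inequality.* We have $\exp(\theta\|S\|)\le\operatorname{tr}\exp(\theta S)+\operatorname{tr}\exp(-\theta S)$. By (5), the right side has expectation at most $2(n-1)\exp(\frac34\mu\theta^2)$. Choosing $\theta=2\epsilon/3$ gives

$$\mathbf{Pr}\big[\|S\|>\epsilon\mu\big]\le2(n-1)\exp\big(\tfrac34\mu\theta^2-\theta\epsilon\mu\big)=2(n-1)\exp\Big(-\frac{\epsilon^2m'\rho}3\Big).\tag{6}$$

Substituting $\rho=c/(2Z)$ proves the theorem. □

**The constants.** The proof in [14] gives the failure bound $n\exp(-\tau/4)$, where $\tau=\epsilon^2cm'/(2Z)$. This is below $1$ only when $\tau>4\log n$, and in that range (6) is at least as strong:
$$2(n-1)\exp(-\tau/3)\le n^{4/3}\exp(-\tau/12)\exp(-\tau/4)\le n\exp(-\tau/4).$$
Here we used $n^{4/3}\ge2n-\frac{27}{16}$, the tangent line bound at $n=27/8$. In particular, $m'\ge16Z\log n/(c\epsilon^2)$ samples give failure probability at most $1/n$.

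**The second sampling scheme.** The other scheme in [14] drops the degrees:

$$p_e=\frac1{Z'}\cdot\frac2{2+t_e},\qquad Z'=\sum_{e\in E}\frac2{2+t_e}.\tag{7}$$

For constant $\gamma$ and $\delta=1/n$, the next statement is [14, Theorem 3.4].

**Theorem 3.5.** *Let $G$ be connected and $\gamma$-triangle-dense, and let $\epsilon,\delta\in(0,1)$. With the distribution (7) and $m'\ge\frac{6n}{\gamma\epsilon^2}\log\frac{2n}\delta$, the output of Algorithm 1 is a $(1+\epsilon)$-spectral sparsifier of $G$ with probability at least $1-\delta$.*

*Proof.* Condition (4) holds with $\rho=1/Z'$, so (6) bounds the failure probability with this value of $\rho$. Moreover,
$$Z'\le\frac2\gamma\sum_{e\in E}\frac1{d_e}\le\frac2\gamma\sum_{(u,v)\in E}\Big(\frac1{\deg(u)}+\frac1{\deg(v)}\Big)=\frac{2n}\gamma.$$
The failure probability is therefore at most $2(n-1)\exp\big(-\gamma\epsilon^2m'/(6n)\big)\le\delta$. □

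## 4 OPEN PROBLEMS

Lemma 3.4 charges every sample its largest variance over all directions. This suits Algorithm 1, whose samples are identically distributed. It can be wasteful when each edge is kept or discarded by its own coin flip, since different summands then vary in different directions. The standard matrix inequalities [10, 17] handle that model through the parameter $\|\sum_i\mathbb EY_i^2\|$. Can averaging after the last use recover this parameter with an equally short proof?
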